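\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}_{\ge 0}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\wait}{\mathbin{\triangleright}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\true}{\mathit{true}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Seg}{\mathsf{Seg}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Iter}{\mathsf{Iter}}
\newcommand{\used}{\mathsf{used}}
\newcommand{\rest}{\mathsf{rest}}
\newcommand{\tow}{\mathrm{tower}}
\newcommand{\fr}{\mathrm{fr}}

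\begin{document}

\title{TCTL Parameter Synthesis for Timed Automata with\\ Two Parametric Clocks and One Integer Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{feasible region} of a parametric timed automaton and a property is the set of parameter valuations, over the natural numbers, under which the property holds. Dai, Liu, Liu and Chen studied how to compute it for reachability and safety properties, with one parametric clock and one parameter. We treat nested temporal properties. Time is dense, any number of further clocks may be compared with constants, and parametric clocks are counted in the automaton and the property together. We prove four results: i) with two parametric clocks and one parameter, the feasible region of every TCTL property is ultimately periodic and computable, and the same holds for the one-player fragment of the timed $\mu$-calculus; ii) deciding whether this region is empty is TOWER-complete, already for a fixed automaton with three locations; iii) for the full timed $\mu$-calculus, emptiness is undecidable with two parametric clocks and one parameter; and iv) with one parametric clock and any number of parameters, the feasible region of every timed $\mu$-calculus property is effectively Presburger definable, and its emptiness is EXPSPACE-complete.
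\end{abstract}

\section{Introduction}

The requirements on a real-time system often go beyond the avoidance of bad states. A controller may have to answer every request before a deadline, or keep a timely shutdown possible at every moment. For \emph{timed automata} \cite{AD94}, such requirements are written in the branching-time logic TCTL or in a timed $\mu$-calculus \cite{HNSY94}.

While a system is being designed, some of its deadlines and time-outs are still unknown. \emph{Parametric timed automata} (PTAs) \cite{AHV93} represent them by parameters. The \emph{synthesis problem} asks for all parameter values under which a given requirement is met. In this paper the parameters range over the natural numbers.

\subsection{Decidable classes of parametric timed automata}

Synthesis is impossible in general, so one bounds the number of parameters and the number of \emph{parametric clocks}, which are the clocks compared with parameters. The main theorem of Dai, Liu, Liu and Chen \cite[Theorem~1]{DLLC18} concerns \emph{one-one PTAs}, which have one parametric clock and one parameter. It states that their feasible regions are computable for the properties $\exists\Diamond\phi$ and $\forall\Box\phi$, where $\phi$ is a state predicate.

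For reachability, it is now known how far these two numbers can be raised. The existence of a feasible valuation is decidable with one parametric clock and any number of parameters \cite{AHV93,BBLS15}. In discrete time it is also decidable with two parametric clocks and one parameter \cite{BO17,GH21}. It is undecidable with three parametric clocks and one parameter \cite{BBLS15}, and, by a recent result of Tan and Wang, with two clocks and two parameters \cite{TW26}. We ask which \emph{properties} admit synthesis in the two classes that remain.

\subsection{Contribution}

We work in dense time and allow strict and diagonal constraints, linear expressions, and any number of non-parametric clocks. A clock counts as parametric if either the automaton or the property compares it with a parameter.

Our main result, Theorem~\ref{th:main}, concerns two parametric clocks and one parameter. It shows that the feasible region is ultimately periodic and computable for every \emph{solitaire} property. These are the formulas of the timed $\mu$-calculus whose evaluation is a nesting of one-player games, and they include all of TCTL. Thus the theorem of \cite{DLLC18} gains both a second parametric clock and arbitrary nesting of temporal operators. For one-one PTAs, the second clock lets us put the parameter in the time bounds of the formula, even with equality (Corollary~\ref{co:ptctl}).

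Theorem~\ref{th:one} concerns one parametric clock and any number of parameters. Here synthesis is possible for the whole timed $\mu$-calculus, and emptiness is EXPSPACE-complete.

Theorem~\ref{th:lower} shows that the main theorem is sharp in two further respects. Its non-elementary running time cannot be avoided, even for TCTL on a fixed automaton. Moreover, emptiness becomes undecidable if the solitaire restriction is dropped. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Emptiness of the feasible region, for parameters in $\NN$}
\label{tab}
\begin{tabular}{cc|c|cc}
parametric clocks & parameters & reachability (known) & TCTL, solitaire & timed $\mu$-calculus\\ \hline
1 & any & decidable \cite{AHV93,BBLS15} & decidable & EXPSPACE-complete\\
2 & 1 & decidable in discrete time \cite{BO17,GH21} & TOWER-complete & undecidable\\
2 & 2 & undecidable \cite{TW26} & & \\
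3 & 1 & undecidable \cite{BBLS15} & &
\end{tabular}
\end{table}

\subsection{Related work}

Alur, Henzinger and Vardi \cite{AHV93} solved reachability for one parametric clock in discrete time, and Bene\v{s} et al.\ \cite{BBLS15} did so in dense time. The sequel \cite{DCL18} to \cite{DLLC18} treats synthesis with one parametric clock and several parameters. Andr\'e's survey \cite{And19} suggests, without proof, that the abstraction of \cite{BBLS15} should settle further problems for one parametric clock. Integrality of the parameters matters: with a rational parameter, one parametric clock and three other clocks already give undecidability \cite{Mil00}.

The results closest to our main theorem all concern reachability. Bundala and Ouaknine \cite{BO17} proved decidability for two parametric clocks and one parameter, in discrete time or with non-strict constraints. G\"oller and Hilaire \cite{GH21} proved the discrete-time problem EXPSPACE-complete. For two-clock automata in discrete time, Tan and Wang \cite{TW26} compute the ultimately periodic set of feasible valuations on each line $p_1-p_2=k$ with $k>0$.

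For branching time, Bruy\`ere, Dall'Olio and Raskin \cite{BDR08} allow parameters in the formula only. Bruy\`ere and Raskin \cite{BR07} allow them also in a discrete-time automaton with one parametric clock. With several parameters they prove undecidability, and they solve synthesis for a fragment that restricts equality in time bounds.

Our proofs borrow several ideas. The discretization is a variant of the region construction \cite{AD94}. Describing two clocks after a reset by their difference is taken from \cite{BO17}. Cutting a counter at the multiples of a single parameter is in the spirit of \cite{IJTW95,BO17}, and reading counter values as positions in a word appears in \cite{BQS19}. The untimed solitaire fragment comes from \cite{EJS01,BG04}. The certificates of Section~\ref{sec:one} adapt Walukiewicz's summaries for pushdown games \cite{Wal01}. The lower bounds use countdown games \cite{JOS23}, equations over sets of numbers \cite{JO10}, and Stockmeyer's method of defining each large number from the previous one \cite{Sto74}. Least common multiples are used to force a large parameter in \cite{GH21}.

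The new ingredient of the main theorem is a class of sets of clock and parameter values that is closed under both complement and path quantification (Proposition~\ref{pr:paths}). The new ingredient of Theorem~\ref{th:lower} is that branching lets two clocks add sets of numbers.

\subsection{Organization}

Section~\ref{sec:pre} defines the automata and the properties. Section~\ref{sec:two} proves the main theorem, and Section~\ref{sec:one} treats one parametric clock. Section~\ref{sec:lower} proves the lower bounds for two parametric clocks. Section~\ref{sec:con} concludes.

\section{Parametric Timed Automata}
\label{sec:pre}

We use the automaton model of \cite{DLLC18} with a larger language of properties.

\subsection{Preliminaries}

Let $\NN=\{0,1,\dots\}$. A \emph{linear expression} over parameters $p_1,\dots,p_m$ is a term $e=c_0+c_1p_1+\dots+c_mp_m$ with integer coefficients, written in binary. A \emph{valuation} is a point $\gamma\in\NN^m$. When $\gamma$ is fixed, we write $e$ also for the value of $e$.

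An \emph{atomic constraint} has the form $x-y\prec e$, $x\prec e$ or $-x\prec e$, where $x,y$ are clocks and ${\prec}\in\{<,\le\}$. Those of the first form are \emph{diagonal}. A \emph{simple constraint} is a conjunction of atomic ones.

Put $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. The class TOWER consists of the problems solvable in time $\tow(f(n))$ for some elementary function $f$. Hardness for it refers to elementary reductions \cite{Sch16}.

\subsection{Parametric timed automata and their semantics}

\begin{definition}[PTA]
A PTA $\TA=(\Sigma,Q,q_0,I,\to)$ has finite sets $\Sigma$ of actions and $Q$ of locations, an initial location $q_0$, and a simple constraint $I_q$, the invariant, for each location $q$. It has finitely many transitions $(q,g,a,u,q')$, where $g$ is a simple constraint, $a\in\Sigma$, and $u$ is a set of resets $x:=b$ with $b\in\NN$, at most one for each clock.
\end{definition}

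Fix a valuation $\gamma$. A \emph{state} is a pair $s=(q,\omega)$, where $\omega$ gives each clock a value in $\RR$ and satisfies $I_q$. A delay $t\ge0$ leads from $s$ to $s+t=(q,\omega+t)$ if this is a state. Invariants are convex, so all intermediate points are then states too. A transition $(q,g,a,u,q')$ leads from $s$ to the \emph{$a$-successor} $(q',\omega[u])$ if $\omega$ satisfies $g$ and the result $\omega[u]$ of the resets satisfies $I_{q'}$.

\begin{example}
Let $q_0$ have a loop with guard $w=2$ and reset $w:=0$, and a transition to $q_1$ with guard $x=p\wedge w=0$. This is a one-one PTA, and $q_1$ is reachable exactly when $p$ is even. So periodic regions cannot be avoided. In particular, the threshold argument of \cite{DLLC18}, by which the answer is constant for large $p$, does not carry over to automata with a second clock such as $w$. Our proofs do not use it.
\end{example}

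\subsection{Properties}

The following timed $\mu$-calculus is a variant of the one in \cite{HNSY94}.

\begin{definition}[Properties]
Formulas are given by
\[
\phi::=\true\mid q\mid g\mid Z\mid\neg\phi\mid\phi\vee\phi\mid\phi\wedge\phi\mid\dia a\phi\mid z.\phi\mid\phi\wait\phi\mid\mu Z.\phi\mid\nu Z.\phi .
\]
Here $q$ is a location, $g$ an atomic constraint, $a$ an action, and $z$ a \emph{formula clock}, that is, a clock not occurring in $\TA$. An even number of negations must separate each bound occurrence of a variable $Z$ from its binder. A formula is \emph{closed}, or a \emph{property}, if it has no free variable $Z$.

A formula is \emph{solitaire} if negation is applied only to closed formulas, every conjunction has a closed conjunct, and the left argument of every $\wait$ is closed.
\end{definition}

Formula clocks are added to the states and advance like all other clocks. A state $s$ satisfies
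\begin{itemize}
\item $\dia a\phi$ if some $a$-successor of $s$ satisfies $\phi$;
\item $z.\phi$ if $s$ with $z$ reset to $0$ satisfies $\phi$;
\item $\phi\wait\chi$ if, for some $t\ge0$, $s+t$ is a state satisfying $\chi$ and $s+t'$ satisfies $\phi$ for all $0\le t'<t$.
\end{itemize}
The operators $\mu$ and $\nu$ denote least and greatest fixed points over sets of states.

TCTL is built from locations and constraints by Boolean connectives and the operators $\exists(\phi\U_{\sim e}\chi)$ and $\forall(\phi\U_{\sim e}\chi)$. The time bound ${\sim}\,e$, with ${\sim}\in\{<,\le,=,\ge,>\}$, is optional. As in \cite{HNSY94}, the quantifiers range over time-divergent runs, and $\phi\U\chi$ requires $\phi\vee\chi$ to hold up to a point where $\chi$ holds. Write $\dia\Sigma\phi$ for $\bigvee_{a\in\Sigma}\dia a\phi$. The formula
\[
\Run(\eta,\chi)=\mu Y.\ \eta\wait\bigl(\eta\wedge(\chi\vee\dia\Sigma Y)\bigr)
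\]
says that some finite run satisfies $\eta$ throughout and ends in $\chi$. With two reserved formula clocks $z,z'$, the usual translation of TCTL is
\begin{align*}
\exists\Box\eta&=\nu Z.\ z'.\Run(\eta,\ z'\ge1\wedge Z),\\
\exists(\phi\U\chi)&=\Run(\phi\vee\chi,\ \chi\wedge\exists\Box\true),\\
\forall(\phi\U\chi)&=\neg\exists\Box\neg\chi\ \wedge\ \neg\exists\bigl(\neg\chi\U(\neg\phi\wedge\neg\chi)\bigr),\\
\mathsf Q(\phi\U_{\sim e}\chi)&=z.\,\mathsf Q\bigl(\phi\U(\chi\wedge z\sim e)\bigr)\qquad(\mathsf Q\in\{\exists,\forall\}).
\end{align*}
The same clock $z$ serves for all time bounds, because the truth of a translated subformula does not depend on the value of $z$. All these formulas are solitaire. So are the properties $\exists\Diamond\phi=\Run(\true,\phi)$ and $\forall\Box\phi=\neg\exists\Diamond\neg\phi$ of \cite{DLLC18}.

\subsection{The synthesis and emptiness problems}

An \emph{instance} is a pair $(\TA,\psi)$ of a PTA and a property. A clock is \emph{parametric} if it occurs, in $\TA$ or in $\psi$, in an atomic constraint whose expression is not constant. Otherwise it is \emph{concrete}. The number of concrete clocks is never restricted. In \cite{DLLC18} the concrete clocks are set aside before properties are introduced, so in our terms its main theorem concerns instances with one parametric clock and one parameter.

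The \emph{feasible region} $\Gamma(\TA,\psi)$ is the set of valuations under which $(q_0,\mathbf 0)$ is a state and satisfies $\psi$.

\begin{problem}[Synthesis]
Given $(\TA,\psi)$, compute a formula of Presburger arithmetic that defines $\Gamma(\TA,\psi)$.
\end{problem}

\begin{problem}[Emptiness]
Given $(\TA,\psi)$, decide whether $\Gamma(\TA,\psi)=\emptyset$.
\end{problem}

With one parameter, the Presburger definable sets are the ultimately periodic ones. Synthesis then amounts to computing a threshold, a period, and the members below their sum.

\section{Parameter Synthesis with Two Parametric Clocks}
\label{sec:two}

\begin{theorem}[Synthesis with two parametric clocks and one parameter]
\label{th:main}
Let $(\TA,\psi)$ be an instance with at most two parametric clocks and one parameter, and let $\psi$ be solitaire. Then $\Gamma(\TA,\psi)$ is ultimately periodic. It can be computed in time $\tow(f(n))$, where $n$ is the size of the instance and $f$ is a fixed elementary function.
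\end{theorem}

The proof has four steps.
\begin{enumerate}
\item We replace the parametric clocks by bounded integer counters that increase together.
\item We introduce \emph{tame} formulas, which will describe the counter and parameter values satisfying each closed subformula.
\item We show that the passage from one reset to the next is a tame relation between the old and the new difference of the counters.
\item We fold the range of this difference onto $\{0,\dots,p\}$, where paths of any length can be analysed by finite automata.
\end{enumerate}
In this section and the next, intervals of counter values are intervals of integers.

\subsection{Reducing satisfaction to a counter game}

This step works for any number of parametric clocks and parameters.

\begin{definition}[Counter system]
A \emph{counter system} has $k$ counters, a linear expression $N$ as its bound, and finitely many control states and rules. A rule has a source and a target control state, a label, a guard, and a finite sequence of operations. A guard is a Boolean combination of \emph{comparisons} $i<e$ and $0<e$, where $i$ is a counter. An operation is either a \emph{tick}, which adds $1$ to all counters, or a \emph{reset} $i:=e$ of one counter.
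\end{definition}

Under a valuation, a configuration consists of a control state and a vector in $[0,N]^k$. The operations of our systems will never leave this range, so the rules define a finite labelled transition system. On it we interpret the ordinary modal $\mu$-calculus, with control states and comparisons as atoms.

\begin{lemma}
\label{le:abs}
From an instance $(\TA,\psi)$ with at most $k$ parametric clocks, for fixed $k$, one can compute in exponential time a counter system with $k$ counters, a control state $c_0$ and a closed modal formula $\hat\psi$ such that $\gamma\in\Gamma(\TA,\psi)$ if and only if $(c_0,\mathbf 0)$ satisfies $\hat\psi$ under $\gamma$. If $\psi$ is solitaire, so is $\hat\psi$.
\end{lemma}

\begin{proof}
By adding unused clocks and treating them as parametric, assume that there are exactly $k$ parametric clocks. Let $H\ge1$ bound the absolute values of all constants, coefficients and reset values. Put
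\[
C=2H+2,\qquad N=C+H(p_1+\dots+p_m).
\]
Let $N_x=N$ for a parametric clock $x$, and $N_x=C$ for a concrete one. If $e$ occurs in a constraint involving $x$ and $0\le b\le H$, then
\begin{equation}
\label{eq:cap}
|e|+b<N_x-1 .
\end{equation}

\emph{The abstraction.} Extend each state by a phase $\theta\in[0,1)$. It is initially $0$, advances with time modulo $1$, and is never reset. The phase does not affect the truth of properties. For each clock put $n_x=\lceil\omega(x)-\theta\rceil\in\NN$, and write $\fr$ for the fractional part. Then:
\begin{itemize}
\item $\lfloor\omega(x)\rfloor$ equals $n_x$ if $\fr(\omega(x))\le\theta$, and equals $n_x-1$ otherwise;
\item as time passes, all $n_x$ increase by $1$ when $\theta$ returns to $0$, and they change at no other moment;
\item the reset $x:=b$ makes $n_x=b$.
\end{itemize}
Map a state $s$ to the following configuration $\alpha(s)$. Its counters are the numbers $\min(n_x,N)$ for the parametric clocks. Its control state records the location, the total preorder of the numbers $0$, $\theta$ and $\fr(\omega(x))$ for all clocks $x$, the truth values of the diagonal constraints of the instance, and the numbers $\min(n_x,C)$ for the concrete clocks. There are exponentially many control states.

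Given the control state, a comparison of $\omega(x)$ with $b\pm e$, for $b$ and $e$ as in \eqref{eq:cap}, is expressible by a guard. Indeed, if $n_x<N_x$, we know the integer part of $\omega(x)$ and whether its fractional part vanishes. If $n_x\ge N_x$, then $\omega(x)\ge N_x-1>b\pm e$. It follows that the truth of every atomic constraint of the instance is expressible by a guard, both at $s$ and after a given set of resets. For the latter, note that resetting one clock of a diagonal constraint turns it into a comparison of the other clock with $b\pm e$, and resetting both turns it into a condition on the parameters.

\emph{Actions.} Create a rule labelled $a$ for each transition with action $a$, each control state with the right location, and each candidate for the new truth values of the diagonal constraints. Its guard checks the guard of the transition, the target invariant, and the candidate. The rest of the new control state is determined, and a reset $x:=b$ of a parametric clock resets its counter to $b$. These rules lead from $\alpha(s)$ exactly to the images of the $a$-successors of $s$. In the same way, create rules labelled $z$ for the reset of each formula clock $z$.

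\emph{Delays.} Call a state \emph{thin} if $\theta=0$ or some clock has an integer value. This is visible in the control state. The half-line $\{s+t:t\ge0\}$ splits into \emph{pieces}, namely the thin points and the maximal intervals without thin points. The data recorded by $\alpha$ are constant on each piece. The preorder on a piece determines the preorder on the next piece, and whether $\theta$ returns to $0$ there. Diagonal constraints keep their truth values.

Create rules labelled $\tau$ that lead to the next piece, guarded by the condition that the invariant holds there. If $\theta$ does not return to $0$, the rule has no operation. Otherwise it updates the numbers of the concrete clocks in the control state, resets every counter equal to $N$ to $N-1$, and then ticks. The guard determines which counters equal $N$.

\emph{Formulas.} Translate $\phi$ into a modal formula $\phi'$ as follows. Replace locations and constraints by the corresponding Boolean combinations of atoms, replace $z.\phi$ by $\dia z\phi'$, and put
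\[
(\phi\wait\chi)'=\mu Y.\ \chi'\vee\Bigl(\phi'\wedge\dia\tau\bigl(Y\wedge(\mathit{thin}\vee\phi')\bigr)\Bigr).
\]
To justify the last clause, suppose that $\phi$ and $\chi$ are constant on pieces. Then $\phi\wait\chi$ holds exactly in two cases. Either $\chi$ holds now, or $\chi$ holds on a later piece, $\phi$ holds on all earlier pieces, and $\phi$ holds on that piece too unless it is a point. This is what the displayed formula says.

By induction, $\phi$ denotes the $\alpha$-preimage of the set denoted by $\phi'$, provided that the same is true of the free variables. For fixed points, use their approximants and the fact that preimages commute with unions and intersections. The translation has at most exponential length and preserves the solitaire conditions.

Finally, add a control state $c_0$ with rules labelled $\mathit{init}$ that lead to the image of the initial state. Their guards check the initial invariant and the initial truth values of the diagonal constraints, which depend only on $\gamma$. Take $\hat\psi=\dia{\mathit{init}}\psi'$.
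\end{proof}

We use two standard facts about parity games \cite{EJ91}. In such a game a player who cannot move loses, and Eve wins an infinite play against Adam if the largest priority occurring infinitely often is even. First, Eve has one positional strategy that wins from her whole winning region. Second, a modal formula with negations pushed to the atoms holds exactly when Eve wins its \emph{evaluation game}. This game is played on pairs of a configuration and a subformula. Eve chooses at disjunctions and diamonds, Adam chooses at conjunctions and boxes, and priorities depend only on the subformula.

For a counter system, split each rule into single operations by means of intermediate positions of priority $0$. Give all positions without a choice to Eve. At an atom or a negated atom, she has one move, guarded by that formula, to a position $\top$ with a loop and priority $0$. The evaluation game then takes the following form.

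\begin{definition}[Counter game]
A \emph{counter game} has the vertex set $V\times[0,N]^k$, where $V$ is a finite set of \emph{positions}. The owner and the priority of a vertex depend only on its position. There are finitely many guarded \emph{moves} between positions. Each is a tick, a reset of one counter to an expression with value in $[0,N]$, or a \emph{stay}, which leaves the counters unchanged. The guard of a tick requires all counters to be below $N$.

A \emph{block} is a reset-free path followed by one reset move. Its priority is the largest priority on the reset-free part.
\end{definition}

For a reset move $\rho$, we write $v_\rho$ for its target position and $e_\rho$ for its expression.

\subsection{Difference formulas and tame formulas}

A \emph{difference formula} is a Boolean combination of atoms $u-v\le c$ and $u-v\equiv c\pmod M$, where $u,v$ are integer variables and $c$ and $M\ge 1$ are integer constants. We need the following form of B\"uchi's theorem, which says that monadic second-order (MSO) formulas over finite words effectively define regular languages \cite{Buc60}.

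\begin{lemma}
\label{le:mso}
Let $\Phi(u_1,\dots,u_r)$ be an MSO formula with difference atoms and membership atoms and with no free set variable. Let its quantifiers range over the elements and subsets of $[\min_l u_l,\max_l u_l]$. Then one can compute an equivalent difference formula. If the number of quantifier alternations is bounded, the computation takes elementary time.
\end{lemma}

\begin{proof}
View the interval as a word in which the positions $u_l$ are marked. Every atom is recognized by a finite automaton. So $\Phi$ is recognized by a deterministic automaton, at the cost of one exponential for each block of like quantifiers. Let $F$ be the transition map of the unmarked letter. Once the order of the $u_l$ is fixed, acceptance depends only on the maps $F^{g-1}$, where $g$ runs over the gaps between consecutive distinct values. The powers of $F$ are ultimately periodic, so these maps are determined by difference atoms.
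\end{proof}

We apply the lemma to graphs whose vertices form finitely many copies of an interval and whose edges are given by difference formulas. A set of vertices is then a tuple of sets of integers. Reachability says that every set which contains the source and is closed under edges contains the target. A path has largest priority $d$ if it uses only priorities at most $d$ and meets $d$. Since the graph is finite, a winning infinite path exists exactly when some cycle with even largest priority is reachable. All these statements are MSO formulas with a bounded number of alternations, whether the priorities sit on vertices or on edges.

For the rest of this section there is one parameter $p$.

\begin{definition}[Tame formula]
A formula is \emph{tame} in the integer variables $u_1,\dots,u_r$ if it is a Boolean combination of atoms
\[
u-v\le e\qquad\text{and}\qquad u-v\equiv e\pmod M,
\]
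where $u,v\in\{0,u_1,\dots,u_r\}$, $e$ is a linear expression in $p$, and $M$ is a constant.
\end{definition}

Tameness obeys an immediate \emph{substitution rule}. Substitute terms $t_1,\dots,t_r$ for the variables of a tame formula or a difference formula. The result is tame provided that the difference of any two of $0,t_1,\dots,t_r$ has the form $u-v+e$, where each of $u,v$ is $0$ or a variable.

For example, let $\delta=i-j$. The nonzero differences among $0,i,j$ are $\pm i,\pm j,\pm\delta$, and so are those among $0,i,\delta$. Hence a condition is tame in $(i,j)$ exactly when it is tame in $(i,\delta)$.

The next two subsections prove the following closure property.

\begin{proposition}
\label{pr:paths}
Consider a counter game with two counters $i,j$ and one parameter, in which Eve owns every position and the guards are arbitrary tame formulas in $(i,j)$. For each position $v$, one can compute in elementary time a tame formula that holds exactly when Eve wins from $(v,i,j)$.
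\end{proposition}

\subsection{Paths between two resets}

Fix a game as in Proposition~\ref{pr:paths}. All formulas below are computed in elementary time.

\begin{lemma}
\label{le:seg}
For positions $v,v'$ and a priority $d$, the following conditions are tame:
\begin{itemize}
\item $\Seg_{v,v',d}(i,i',\delta)$: there is a reset-free path with largest priority $d$ from $(v,i,i-\delta)$ to $(v',i',i'-\delta)$;
\item $\Inf_v(i,\delta)$: there is a winning infinite reset-free path from $(v,i,i-\delta)$.
\end{itemize}
Both are understood to be false if a counter is out of range.
\end{lemma}

\begin{proof}
The difference $\delta$ is constant along a reset-free path. Write the guards and the range conditions $0\le i,j\le N$ in the coordinates $(i,\delta)$. Each atom then becomes a difference atom between two members of $\{i\}\cup T$, where $T$ is a finite set of terms of the form $e$ or $\delta+e$. Include $0$ and $N$ in $T$.

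Regard the members of $T$ as independent variables. The stays and ticks form a graph on $V\times[0,N]$ whose edges are given by difference formulas. By Lemma~\ref{le:mso}, both conditions are difference formulas in $i$, $i'$ and $T$. Putting the terms back gives tame formulas, by the substitution rule.
\end{proof}

Immediately after a reset move $\rho$, the vertex is determined by the difference $\delta$ of its counters. Its position is $v_\rho$ and its first counter is
\[
i_\rho(\delta)=\begin{cases}e_\rho&\text{if $\rho$ resets $i$,}\\ \delta+e_\rho&\text{if $\rho$ resets $j$.}\end{cases}
\]
Denote this vertex by $\rho[\delta]$.

\begin{lemma}
\label{le:block}
For reset moves $\rho,\rho'$ and a priority $d$, the following condition is tame in $(\delta,\delta')$: some block of priority $d$ starts at $\rho[\delta]$ and ends with the move $\rho'$ at $\rho'[\delta']$.
\end{lemma}

\begin{proof}
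Just before $\rho'$, the counters are $(i',i'-\delta)$ for some $i'$. If $\rho'$ resets $j$, then $\delta'=i'-e_{\rho'}$. If it resets $i$, then $\delta'=e_{\rho'}-(i'-\delta)$. Thus
\[
i'=\delta'+e_{\rho'}\qquad\text{or}\qquad i'=\delta-\delta'+e_{\rho'},
\]
respectively. Let $v'$ be the source of $\rho'$. The conjunction of $\Seg_{v_\rho,v',d}(i,i',\delta)$ and the guard of $\rho'$ at $(i',i'-\delta)$ is tame in $(i,i',\delta)$. Our condition arises from it by substituting $i_\rho(\delta)$ for $i$ and the displayed term for $i'$.

Up to added linear expressions, the four terms $0,\delta,i,i'$ all lie in $\{0,\delta,\delta'\}$ in the first case, and in $\{0,\delta,\delta-\delta'\}$ in the second. In both sets every nonzero difference is $\pm\delta$, $\pm\delta'$ or $\pm(\delta-\delta')$. So the substitution rule applies.
\end{proof}

\subsection{Folding the difference of the counters}

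A block may change $\delta$ by about a multiple of $p$, which a difference formula cannot express. The next lemma removes this obstacle. It is the step that needs the restriction to one parameter.

\begin{lemma}
\label{le:fold}
On the domain $0\le r,r'\le p$, every tame formula in $(r,r')$ is equivalent to a difference formula in $(0,r,r',p)$.
\end{lemma}

\begin{proof}
A congruence is decided by the residues of $r-0$, $r'-0$ and $p-0$. Consider an atom $u-v\le ap+c$ with $u,v\in\{0,r,r'\}$. If $a=0$, it is a difference atom. If $a<0$, it says that
\[
u+(p-v)+(|a|-1)\,p\le c .
\]
All three summands are nonnegative. So the atom is a finite disjunction of conditions that fix $u-0$, $p-v$ and, if $a\le-2$, also $p-0$. If $a>0$, the negation of the atom is $v-u\le-ap-c-1$, which falls under the previous case.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:paths}]
Form the \emph{block graph}. Its vertices are the pairs $(\rho,\delta)$. It has an edge of priority $d$ from $(\rho,\delta)$ to $(\rho',\delta')$ when the condition of Lemma~\ref{le:block} holds. Mark $(\rho,\delta)$ if $\Inf_{v_\rho}(i_\rho(\delta),\delta)$ holds, which is a tame condition on $\delta$. An infinite play either ends with a reset-free path or is an infinite sequence of blocks. So Eve wins from $\rho[\delta]$ exactly when, from $(\rho,\delta)$, the block graph has a path to a marked vertex or a winning infinite path.

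Choose a constant $L$ with $N\le L(p+1)$ for all $p$. Only values $|\delta|\le N$ occur, and each of them is uniquely of the form
\[
\delta=h(p+1)+r,\qquad |h|\le L,\quad 0\le r\le p .
\]
We may therefore take the triples $(\rho,h,r)$ as the vertices. They form a fixed number of copies of $[0,p]$. For fixed $\rho,h,\rho',h'$, the edges and marks are tame in $(r,r')$ by the substitution rule. By Lemma~\ref{le:fold} they are given by difference formulas.

Lemma~\ref{le:mso} now yields, for each $\rho$ and $h$, a difference formula in $(0,r,p)$ saying that Eve wins from $\rho[h(p+1)+r]$. Conjoin $0\le r\le p$, substitute $r=\delta-h(p+1)$, and take the disjunction over $h$. We obtain a tame formula $\Win_\rho(\delta)$ saying that Eve wins from $\rho[\delta]$.

It remains to treat arbitrary starting vertices. Replace each reset move $\rho$ by a stay that leads to $\top$. Its guard is the old guard conjoined with $\Win_\rho(e_\rho-j)$ if $\rho$ resets $i$, and with $\Win_\rho(i-e_\rho)$ if $\rho$ resets $j$. The new guards are tame and the winning region is unchanged. The new game has no resets, so its formulas $\Inf_v$ from Lemma~\ref{le:seg} define the winning region.
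\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{le:abs} with $k=2$. For each closed subformula $\phi$ of $\hat\psi$ and each control state $c$, we compute a tame formula in $(i,j)$ that holds exactly when $(c,i,j)$ satisfies $\phi$. We use induction on $\phi$. Atoms and negations are immediate.

In every other case, regard the maximal proper closed subformulas of $\phi$ as atoms. By induction they are described by tame formulas. Since $\phi$ is solitaire, what remains has no negation, and each conjunction has an atom as one conjunct. In the evaluation game, replace Adam's choice at such a conjunction by a single move of Eve to the other conjunct, guarded by the atom. This does not change the winner. Eve now owns every position, and Proposition~\ref{pr:paths} gives the required formula.

Finally, take $\phi=\hat\psi$, $c=c_0$ and $i=j=0$. The result is a Boolean combination of linear inequalities and congruences in $p$, and it defines $\Gamma(\TA,\psi)$. The induction has at most exponentially many steps. Each takes time elementary in the size of the data computed so far, which gives the time bound.
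\end{proof}

\begin{corollary}
\label{co:ptctl}
Let $\TA$ be a one-one PTA with parametric clock $x$ and parameter $p$. Let $\psi$ be a TCTL property whose time bounds are arbitrary comparisons, equality included, with linear expressions in $p$. Assume that its state predicates compare no clock other than $x$ with $p$. Then $\Gamma(\TA,\psi)$ is ultimately periodic and computable.
\end{corollary}

\begin{proof}
After the translation of TCTL, only $x$ and the formula clock $z$ can be parametric.
\end{proof}

\section{Parameter Synthesis with One Parametric Clock}
\label{sec:one}

With one parametric clock, we need neither the solitaire condition nor a bound on the number of parameters.

\begin{theorem}[Synthesis for the timed $\mu$-calculus]
\label{th:one}
For every instance $(\TA,\psi)$ with at most one parametric clock, one can compute a Presburger formula that defines $\Gamma(\TA,\psi)$. Emptiness for these instances is EXPSPACE-complete. Hardness holds already with one parameter and one concrete clock.
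\end{theorem}

By Lemma~\ref{le:abs}, we have to find the valuations under which Eve wins a counter game with one counter from a vertex $(v_0,0)$. The game has a description of exponential size. We first separate the resets from the rest of the game. We then use the fact that the counter never decreases between resets.

\subsection{Summarizing the resets}

Let $D=\{0,\dots,d_{\max}\}$ contain all priorities. An \emph{entry} is a reset move, or a symbol $\rho_0$ with $v_{\rho_0}=v_0$ and $e_{\rho_0}=0$. The \emph{outcome} of a block is the pair of its last move and its priority.

\begin{definition}[Certificate]
A \emph{certificate} consists of a set $K$ of entries containing $\rho_0$ and a set $O_\rho\subseteq K\times D$ for each $\rho\in K$. Its graph has an edge of priority $d$ from $\rho$ to $\rho'$ whenever $(\rho',d)\in O_\rho$. We require the largest priority on every closed walk of this graph to be even.

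A play is \emph{good for $\rho$} if it is reset-free and won by Eve, or if it begins with a block whose outcome lies in $O_\rho$. The certificate is \emph{valid} under $\gamma$ if, for every $\rho\in K$, Eve can force from $(v_\rho,e_\rho)$ a play that is good for $\rho$.
\end{definition}

There are finitely many certificates, and the set of certificates does not depend on $\gamma$.

\begin{lemma}
\label{le:cert}
Eve wins from $(v_0,0)$ under $\gamma$ if and only if some certificate is valid under $\gamma$.
\end{lemma}

\begin{proof}
Given a valid certificate, Eve starts with her strategy for $\rho_0$ and switches to her strategy for $\rho$ after each reset $\rho$. She wins every play with finitely many resets. A play with infinitely many resets traces an infinite path in the graph of the certificate. The edges used infinitely often form a closed walk, so she wins this play too.

Conversely, let $\sigma$ be a positional strategy that wins from Eve's whole winning region. Let $K$ consist of the entries $\rho$ with $(v_\rho,e_\rho)$ in that region. Let $O_\rho$ consist of the outcomes of the blocks from this vertex that follow $\sigma$. These blocks stay in the winning region, so $O_\rho\subseteq K\times D$. Given a closed walk, concatenate blocks that realize its edges and repeat them forever. The resulting play follows $\sigma$, so the largest priority of the walk is even. Thus we have a certificate, and $\sigma$ shows that it is valid.
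\end{proof}

\subsection{The valuations for which a certificate is valid}

\begin{lemma}
\label{le:valid}
The valuations under which a given certificate is valid form a computable finite union of sets. Each of these is the projection of the solution set over $\NN$ of a system of linear equations and inequalities, of size polynomial in the description of the game. Moreover, validity under a given $\gamma$ can be checked in space polynomial in that description and the bit length of $\gamma$.
\end{lemma}

\begin{proof}
For $0\le i\le N$, define $U_i\subseteq K\times V\times D$ as follows. It contains $(\rho,v,d)$ if Eve can force from $(v,i)$ a play that is good for $\rho$, given that the largest priority seen earlier in the current block is $d$. The certificate is valid exactly when
\begin{equation}
\label{eq:valid}
(\rho,v_\rho,0)\in U_{e_\rho}\qquad\text{for all }\rho\in K .
\end{equation}

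Put $U_{N+1}=\emptyset$. Within a block the counter never decreases. Hence $U_i$ is the winning region of a parity game on $K\times V\times D$, played with the moves enabled at $i$. A stay updates $v$ and $d$. A tick or a reset ends the play, and the winner is read off from $U_{i+1}$ or from $O_\rho$, respectively. Therefore $U_i=F(U_{i+1})$, where the map $F$ depends only on the certificate and on the truth values of the comparisons at $i$. Computing $U_N,\dots,U_0$ in turn, and keeping only the latest set, checks \eqref{eq:valid} in polynomial space.

Let $E$ consist of $0$, $N+1$ and all expressions of the game. Fix the total preorder of the values of these expressions. Let $0=e_0<e_1<\dots<e_k=N+1$ represent its classes from $0$ to $N+1$. On each interval $[e_{l-1},e_l)$, the truth values of the comparisons are constant and determined by the preorder. So for known maps $F_l$ we have
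\begin{equation}
\label{eq:iter}
U_{e_{l-1}}=F_l^{\,e_l-e_{l-1}}(U_{e_l})\qquad(1\le l\le k).
\end{equation}

Now also fix candidates for $U_{e_0},\dots,U_{e_k}$ that satisfy \eqref{eq:valid} and $U_{e_k}=\emptyset$. They are the true sets exactly when they satisfy \eqref{eq:iter}. Each $F_l$ acts on a set with $B=2^{|K||V||D|}$ elements. So the exponents that satisfy the $l$-th equation form either the empty set or a set $\{a_l+b_ln:n\in\NN\}$ with $0\le a_l,b_l\le B$. Discard the candidates if one of these sets is empty. Otherwise take the equations $e_l-e_{l-1}=a_l+b_ln_l$, with new unknowns $n_l$, together with the constraints that express the preorder. This system has polynomial size, since $\log B$ is polynomial. The union over all preorders and candidates is the required set.
\end{proof}

\subsection{Proof of Theorem~\ref{th:one}}

\begin{proof}
Lemmas~\ref{le:cert} and~\ref{le:valid} give the Presburger formula. A linear system that is solvable over $\NN$ has a solution whose bit length is polynomial in the size of the system \cite{Pap81}. So a nonempty feasible region contains a valuation with exponentially many bits. Guess such a valuation and a certificate, and check validity in exponential space. By Savitch's theorem, emptiness is in EXPSPACE.

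For hardness we use \emph{countdown games}. Such a game has states $Q_\exists\uplus Q_\forall$, among them $q_0$ and $q_{\mathrm{win}}$, and a set $R$ of rules $(q,k,q')$ with $k\ge1$ in binary. The rule leads from $(q,n)$ to $(q',n-k)$ if $k\le n$. The winning configurations form the least set that contains
\begin{itemize}
\item the configuration $(q_{\mathrm{win}},0)$,
\item each configuration over $Q_\exists$ that has a winning successor, and
\item each configuration over $Q_\forall$ that has a successor and only winning successors.
\end{itemize}
Deciding whether $(q_0,n)$ is winning for some $n\in\NN$ is EXPSPACE-complete \cite[Theorem~1]{JOS23}.

Build a PTA with clocks $x,w$, one action $a$ and no invariants, whose locations are the states and the rules. For each rule $\rho=(q,k,q')$, add a transition from $q$ to $\rho$ with guard $x\le p-k$. Add also a transition from $\rho$ to $q'$ with guard $w=k$ and reset $w:=0$. Reading a set of locations as a disjunction, take
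\[
\psi=\mu Z.\ (q_{\mathrm{win}}\wedge x=p)\vee(Q_\exists\wedge\dia aZ)\vee(Q_\forall\wedge\dia a\true\wedge\neg\dia a\neg Z)\vee\bigl(R\wedge(\true\wait\dia aZ)\bigr).
\]
The formula lets time pass only at a rule $(q,k,q')$, and there for exactly $k$ units. By induction on $n\le p$, the state $(q,\ x=p-n,\ w=0)$ satisfies $\psi$ if and only if $(q,n)$ is winning. So the feasible region is the set of $p$ for which $(q_0,p)$ is winning.
\end{proof}

\section{Lower Bounds for Two Parametric Clocks}
\label{sec:lower}

Let $\TA_0$ be the PTA with clocks $x,y$, parameter $p$, no invariants, and the four transitions
\[
q_0\xrightarrow{\ a_1\ }q_1,\qquad
q_1\xrightarrow{\ a_2,\ x:=0\ }q_0,\qquad
q_1\xrightarrow{\ a_3,\ y:=0\ }q_2,\qquad
q_2\xrightarrow{\ x=p,\ a_4,\ x:=0\ }q_0 .
\]

\begin{theorem}[Sharpness of Theorem~\ref{th:main}]
\label{th:lower}
Consider the instances $(\TA_0,\psi)$ in which $p$ is the only parameter and no clock other than $x$ and $y$ is parametric.
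\begin{enumerate}
\item Emptiness is undecidable, even if $\psi$ contains neither $\neg$ nor $\nu$ and has no formula clock.
\item For TCTL properties $\psi$, emptiness is TOWER-complete.
\end{enumerate}
\end{theorem}

Both parts rest on the fact that $\TA_0$ can split a number into two summands and test each of them.

\subsection{Adding sets of numbers with two clocks}

For a real number $n$ with $0\le n\le p$, let $[n]$ be the state $(q_0,\ x=0,\ y=p-n)$. A property $\phi$ \emph{defines} a set $S\subseteq\RR$ if, for all $p$ and all such $n$, the state $[n]$ satisfies $\phi$ exactly when $n\in S$. The initial state is $[p]$, so in this case $\Gamma(\TA_0,\phi)=S\cap\NN$. For $c\in\NN$, the constraint $y=p-c$ defines $\{c\}$. Put
\begin{align*}
\used(\phi)&=\dia{a_3}(\true\wait\dia{a_4}\phi),\\
\rest(\phi)&=(y\le p)\wedge\dia{a_2}\phi,\\
\phi\oplus\chi&=\true\wait\dia{a_1}\bigl(\used(\phi)\wedge\rest(\chi)\bigr).
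\end{align*}

\begin{lemma}
\label{le:sum}
Let $0\le n\le p$ and $t\ge0$. The state $(q_1,\ x=t,\ y=p-n+t)$ satisfies $\used(\phi)\wedge\rest(\chi)$ if and only if $t\le n$, the state $[t]$ satisfies $\phi$, and the state $[n-t]$ satisfies $\chi$. Hence $[n]$ satisfies $\phi\oplus\chi$ if and only if such a $t$ exists.
\end{lemma}

\begin{proof}
The constraint $y\le p$ says that $t\le n$. In that case $a_2$ leads to $[n-t]$. The action $a_3$ leads to $(q_2,\ x=t,\ y=0)$. From there, $a_4$ is enabled exactly after the delay $p-t$, and it leads to $[t]$. Finally, the state in the lemma is the one reached from $[n]$ by the delay $t$ and the action $a_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, part 1]
Write $S+S'=\{n+n':n\in S,\ n'\in S'\}$. Consider finite systems of equations $X_l=T_l(X_1,\dots,X_k)$ over subsets of $\NN$, where the terms $T_l$ use $\cup$, $\cap$, $+$ and singleton constants. These are the conjunctive grammars over a one-letter alphabet. Je\.z and Okhotin proved that it is undecidable whether the first component of the least solution is empty \cite{JO10}.

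By eliminating the variables one at a time (Beki\'c's principle), write this component as one closed term with nested least fixed points. Turn the term into a property $\psi$ by replacing $\cup$, $\cap$, $+$ and $\{c\}$ by $\vee$, $\wedge$, $\oplus$ and $y=p-c$.

Fix $p$. Send a set of states to the set of real $n\le p$ for which it contains $[n]$. Send a set of numbers to the set of its members that are at most $p$. Both maps preserve intersections and arbitrary unions. The first turns $\oplus$ into addition truncated at $p$, by Lemma~\ref{le:sum}, and the second does the same to $+$. Induction on terms and on fixed-point approximants shows that $\psi$ defines the value of the term. So $\Gamma(\TA_0,\psi)$ is the first component of the least solution.
\end{proof}

These properties describe reachability games in which Eve chooses all delays and Adam only chooses conjuncts. If $\phi$ is closed, then $\phi\oplus\chi$ respects the solitaire condition. It violates the condition when both summands are recursive.

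\subsection{Sets definable in TCTL}

Let $\Iter(S_0;(P_l,S_l)_{1\le l\le k})$ be the least set $Z\subseteq\RR$ that contains $S_0$ and satisfies $P_l+(S_l\cap Z)\subseteq Z$ for $1\le l\le k$. From now on, \emph{definable} means definable by a TCTL property as in Theorem~\ref{th:lower}.

\begin{lemma}
\label{le:closure}
The definable sets are closed under Boolean operations, $+$ and $\Iter$. In each case the length of the new formula is linear in the total length of the formulas for the arguments.
\end{lemma}

\begin{proof}
In $\TA_0$ time can always diverge, no transition is a loop, and no two transitions have the same source and target. So if $a$ labels the transition from $q$ to $q'$, then $\dia a\phi$ is equivalent to $q\wedge\exists(q\U_{=0}(q'\wedge\phi))$. Likewise, at location $q$ the formula $\true\wait\phi$ is equivalent to $\exists(q\U(q\wedge\phi))$. Thus $\used$, $\rest$ and $\oplus$ can be written in TCTL, and Lemma~\ref{le:sum} gives closure under $+$. Boolean operations are immediate.

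For $\Iter$, let $\phi_S$ denote the formula for a set $S$, and take
\[
\exists\bigl(\eta\U(q_0\wedge x=0\wedge\phi_{S_0})\bigr),\qquad\text{where}\quad
\eta=q_0\vee\Bigl(q_1\wedge\bigvee_{l=1}^k\bigl(\used(\phi_{P_l})\wedge\rest(\phi_{S_l})\bigr)\Bigr).
\]
A witnessing run from $[n]$ uses only $a_1$ and $a_2$, and it takes $a_2$ only from states that satisfy $\eta$. By Lemma~\ref{le:sum}, it passes through states $[n_0],\dots,[n_h]$ with $n_0=n$ and $n_h\in S_0$, where each step has $n_{i-1}-n_i\in P_l$ and $n_i\in S_l$ for some $l\ge1$. Conversely, every such sequence is realized by a run that waits only at $q_0$. Such a sequence exists exactly when $n$ belongs to the set given by $\Iter$.
\end{proof}

In particular, $\NN=\Iter(\{0\};(\{1\},\RR))$ is definable. If $\{n\}$ and $S$ are definable subsets of $\NN$, then so are
\[
n\NN=\Iter(\{0\};(\{n\},\RR)),\qquad
J_n=\NN\setminus(\{n\}+\NN),\qquad
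\min S=S\setminus(S+\{1\}+\NN).
\]
Here $J_n=\{0,\dots,n-1\}$.

\subsection{Simulating bounded counter machines}

Consider a nondeterministic machine $M$ with states $0,\dots,r-1$ and counters $c_1,c_2$. It starts in state $0$ with both counters $0$. An instruction goes from a state $s$ to a state $s'$, may test the counters for being zero or nonzero, and adds $(\varepsilon_1,\varepsilon_2)\in\{-1,0,1\}^2\setminus\{(-1,-1)\}$ to them. A computation is \emph{$k$-bounded} if the counters stay between $0$ and $k$. Put $\beta=k+1$. We encode the configuration $(s,c_1,c_2)$, reached after $h$ steps, by the number
\[
c_1+c_2\beta+(s+rh)\beta^2 .
\]

\begin{lemma}
\label{le:machine}
From a formula of length $\ell$ that defines $\{k\}$, where $k\ge1$ is an integer, one can construct a formula of length $2^{O(|M|)}\ell$ that defines the set of codes reached by $k$-bounded computations of $M$.
\end{lemma}

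\begin{proof}
First define
\[
\{\beta\}=\{k\}+\{1\},\qquad \{k\beta\}=\min\bigl((k\NN\cap\beta\NN)\setminus\{0\}\bigr),\qquad \{\beta^2\}=\{k\beta\}+\{\beta\}.
\]
The codes with $c_1=0$, $c_1=k$, $c_2=0$ and $c_2=k$ form, respectively, the sets
\[
\beta\NN,\qquad\{k\}+\beta\NN,\qquad J_\beta+\beta^2\NN,\qquad\{k\beta\}+J_\beta+\beta^2\NN .
\]
The codes with state $s$ form the set $J_{\beta^2}+\{s\beta^2\}+r\beta^2\NN$. The set $S_l$ of codes at which the $l$-th instruction can be executed within the bound is a Boolean combination of these sets.

The instruction increases the code by
\[
t_l=(\beta^2+\varepsilon_1+\varepsilon_2\beta)+(r-1+s'-s)\beta^2 .
\]
The first bracket equals $k\beta+\varepsilon_1$ if $\varepsilon_2=-1$, and then $\varepsilon_1\ge0$. Otherwise it equals $k\beta+k+(1+\varepsilon_1)+\varepsilon_2\beta$. Also $r-1+s'-s\ge0$. So $\{t_l\}$ is a sum of $O(r)$ singletons that are already defined.

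The required set is $\Iter(\{0\};(\{t_l\},S_l)_l)$. The length bound follows from Lemma~\ref{le:closure}.
\end{proof}

\begin{lemma}
\label{le:exp}
From a formula of length $\ell$ that defines $\{k\}$, where $k\ge9$ is an integer, one can construct a formula of length $O(\ell)$ that defines $\{k'\}$ for some integer $k'\ge2^k$.
\end{lemma}

\begin{proof}
Use the fixed machine with three states and the following instructions:
\begin{itemize}
\item in state $0$, add $(1,0)$ and stay in state $0$;
\item in state $0$ or $1$ with $c_1\ne0$, or in state $2$ with $c_2=0$, add $(-1,1)$ and go to state $1$;
\item in state $1$ with $c_1=0$, or in state $2$ with $c_2\ne0$, add $(1,-1)$ and go to state $2$.
\end{itemize}
It raises $c_1$ to some value $c$ in $c$ steps. It then moves these $c$ units to $c_2$, one in each step, then back to $c_1$, and so on. Thus some $k$-bounded computation has both counters nonzero after $h$ steps if and only if some $c$ with $1\le c\le\min(k,h-1)$ does not divide $h$.

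Let $B$ be the set of reached codes with both counters nonzero. It is definable by Lemma~\ref{le:machine} and its proof. Put $W=3\beta^2$. The codes with step count $h$ are the integers from $hW$ to $(h+1)W-1$. Therefore the definable set
\[
G=(\{4W\}+W\NN)\setminus(B+\{1\}+J_W)
\]
consists of the numbers $(h+1)W$ such that $h\ge3$ and every $c$ with $1\le c\le\min(k,h-1)$ divides $h$.

The set $G$ is nonempty, as $h=k!$ shows. For $h\ge3$, the number $h-1$ does not divide $h$. So every such $h$ has $h-1>k$, and is a multiple of $\mathrm{lcm}(1,\dots,k)$. For $k\ge9$ this least common multiple is at least $2^k$ \cite{Nai82}. Take $\{k'\}=\min G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, part 2]
Membership in TOWER follows from Theorem~\ref{th:main}, since the translation of TCTL has at most exponential length.

For hardness, take a language in TOWER and a word $w$. Minsky's simulation of Turing machines \cite{Min67} has elementary overhead. It gives, in elementary time, a machine $M$ and a number $n$, elementary in $|w|$, with two properties. The machine reaches a designated state exactly when $w$ is in the language, and its counters never exceed $\tow(n)$.

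Start from $\{9\}$ and apply Lemma~\ref{le:exp} $n$ times. This yields a formula of length $2^{O(n)}$ that defines $\{k\}$ for some $k\ge\tow(n)$. Apply Lemma~\ref{le:machine} to $M$, and intersect the result with the set of codes that have the designated state. The resulting TCTL property is computed in elementary time. Its feasible region is nonempty exactly when $w$ is in the language. As TOWER is closed under complement, emptiness is TOWER-hard.
\end{proof}

\section{Conclusion}
\label{sec:con}

For parameters in $\NN$ and dense time, we have extended synthesis from reachability in one-one PTAs to all solitaire properties, including TCTL, with two parametric clocks and one parameter. Emptiness for this class is TOWER-complete. It becomes undecidable with a third parametric clock \cite{BBLS15}, with a second parameter \cite{TW26}, or, as shown here, with the full timed $\mu$-calculus. With one parametric clock, the full calculus admits synthesis for any number of parameters, and emptiness is EXPSPACE-complete.

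We have not determined the exact complexity of TCTL with one parametric clock, nor that of TCTL of fixed nesting depth with two parametric clocks and one parameter.

\end{document}
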